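# The Allocation of Frontier Compute Is Convex in Milestone Dates When Danger Persists

Claude

*Autonomous unpublished manuscript*

## Abstract

In the takeoff model of Gan (2026a), a regulator divides growing compute among capability research, safety research, and customers. The aim is to minimize catastrophe hazard under a budget for lost services and a deadline at every milestone. The problem is not convex in the shares, and it has been studied through local conditions and restricted rules. This paper treats it over time-varying plans without such a restriction. It assumes power technologies, a safety floor, full redeployment of freed compute, discounted service flows that do not shrink, and safety productivity that rises no faster than service quality.

Call danger persistent if the hazard of operating a model, relative to safety productivity, falls neither with capability nor at completion. The hazard of advancing may have any shape. Under persistent danger, once safety is optimized, the problem is convex in the dates at which milestones arrive. First-order conditions are then sufficient. Every binding budget is supported by a price and, if service flows grow, has a unique optimum. Funding safety from customers alone is never that optimum. Any drop in danger at completion can destroy convexity. When danger ends there, as in Gan's baseline, a solution of the first-order conditions is globally optimal if it satisfies one further inequality. With a slack deadline, an exact identity shows who pays. When all hazard comes from advancing and there is no growth or discounting, the answer is a comparison of two elasticities.

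## 1 Introduction

Compute that goes to AI safety must leave either capability research or customers. Gan (2026a) turns this choice into a planning problem and asks who should pay, and when. The answers there rest on a marginal comparison among constant shares, a first-order condition on timing, and numerical searches over rules with a few segments. As that paper notes, the computed rules are not certified global optima.

The obstacle is that the problem is not convex in the shares. Research raises its own productivity, service quality is convex in capability, and hazard multiplies the time spent at a level by the protection accumulated before it. So a computed plan could be locally best while a very different plan is much safer. This paper gives conditions that rule this out, and then asks who pays at the optimum. It works throughout under the assumptions of Section 2.3, which cover the technology and services of Gan's lead case.

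The first result is that the problem is convex in milestone dates when danger persists (Theorem 1). Persistence means that the monthly hazard of operating a model, relative to safety productivity, never falls as capability rises or when development ends. Take any two plans and reach each milestone at the average of their two dates. Some division of the remaining compute then gives at most their average hazard at no more than their average cost. This holds for every shape of the hazard of advancing, every profile of recursive improvement, and all returns exponents between zero and one. It follows that a price supports every binding budget, and that the optimum is unique when service flows grow (Corollary 1). The condition at completion is sharp: for any drop in danger there, some hazard and learning parameters destroy convexity (Proposition 1).

The second result is that first-order conditions identify the global optimum under persistent danger (Theorem 2). Gan's baseline is not persistent, because its danger ends at completion. For that case the theorem gives a test: in every month, the surplus from doing research must cover the hazard of operating the model. When operating hazard is positive and services are priced highly enough, every solution that meets the deadline passes (Proposition 2).

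The third result is an identity for who pays when the deadline is slack (Theorem 3). It measures the bill against the shares customers would choose if there were no danger. Suppose all hazard comes from advancing, and there is no growth or discounting. Where research is below its cap, customers then contribute only if learning is more elastic in extra safety compute than progress is in research compute. With Gan's exponents this never happens, so research pays for more than all of the extra safety. With those exponents and constant safety productivity, an explicit bound limits how far growth and operating hazard move the bill back to customers.

The fourth result concerns Gan's funding threshold. Among constant rules, customers alone should pay when finishing is valuable enough, and continuing danger hardly changes this. Among all plans, with persistent danger and a binding budget, customers alone should never pay (Corollary 2). Unless the deadline binds, the research share falls to zero at completion.

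The model, the shadow value of knowledge, and the front-loading of safety come from Gan (2026a). Companion papers bound the safety productivity needed to keep a risk ceiling and a deadline together (Gan, 2026b) and study a race in constant shares (Gan, 2026c). Jones (2016) and Trammell and Aschenbrenner (2025) trade safety against consumption, and the latter supply the accounting of hazard over technology levels used here. Fudenberg and Koh (2026) study pacing when safety advances exogenously. The comparison of learning with exposure during a pause, which appears inside the proof of Theorem 1, is due to Binder (2021) and Bostrom (2026). Bostrom also argues for slowing late. I know of no earlier global optimality result for the dynamic three-way allocation.

The proofs borrow several devices. Averaging dates is the displacement interpolation of McCann (1997), with the capability path read as a distribution function. Verscheure et al. (2009) convexify a timing problem in robotics by using position in place of time. The integration by parts resembles that of Spence and Starrett (1975), and completing a square in the second variation is Legendre's method. The new step is to choose the auxiliary function from a hypothetical pause, which gives every remaining term a sign. Skiba (1978) shows how nonconcave growth problems acquire competing candidate paths, and Bambi and Gozzi (2020) verify optimality in a different nonconcave growth model.

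## 2 The planning problem

### 2.1 Capability, knowledge, and risk

Installed compute is $e^{Gt}$, with $G\ge0$. Research, safety, and customers receive shares that satisfy

$$x+s+i=1,\qquad 0\le x\le\bar x,\qquad s\ge s_0,\qquad i\ge0. \tag{1}$$

The reference plan uses constant positive shares $(x_0,s_0,i_0)$. The research cap is any number with $x_0\le\bar x<1-s_0$. Capability $F$ and safety knowledge $S$ start at zero and follow

$$\dot F=\phi(F)x^\varepsilon e^{\gamma t},\qquad \dot S=\sigma(F)y(s),\qquad y(s)=\psi+(1-\psi)(s/s_0)^\alpha, \tag{2}$$

where $\gamma=\varepsilon G$. A *plan* is a completion date $T$ and measurable shares on $[0,T]$ with $F(T)=1$. A plan may pause at any level, including the endpoint.

State risk $h$ is the hazard of operating a model for a month. Step risk $k$ is the hazard of advancing one unit of capability. Write

$$\theta=h(F)e^{-S},\qquad \lambda=\theta+k(F)\dot Fe^{-S},\qquad H=\int_0^T\lambda\,dt+\Phi e^{-S(T)}. \tag{3}$$

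Here $\Phi=\xi h(1)/\sigma(1)$, and $\xi\ge0$ is the multiple of endpoint state risk that continues after completion. Catastrophe has probability $1-e^{-H}$.

### 2.2 Services, the budget, and the deadline

Customers receive the discounted flow

$$b(t,F,i)=e^{\kappa t}q(F)i^\eta,\qquad \kappa=\eta G-r,$$

where $q$ is service quality and $r\ge0$ is the discount rate. After completion all freed compute serves them, so they receive $M(t)=b(t,1,1-s_0)$. This is Gan's value of finishing under full redeployment. A plan's service cost is

$$C=\int_0^T(M-b)\,dt-C_0, \tag{4}$$

where $C_0$ is the same integral for the reference plan.

Let $t_0(F)$ be the reference arrival date at level $F$, and let $L>0$. The regulator solves

$$\min H\quad\text{subject to}\quad C\le B,\qquad t\le t_0(F(t))+L\ \text{ for all }t\le T. \tag{P}$$

Its value is $H^*(B)$. The budget *binds* if $B$ exceeds the least cost and $H^*(B)$ exceeds the least hazard attainable within the deadline. The deadline is *slack* if its inequality is strict at every date.

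### 2.3 Assumptions

The exponents $\varepsilon,\alpha,\eta$ lie in $(0,1)$, and $0\le\psi<1$. The functions $\phi,\sigma,q>0$ and $h,k\ge0$ are continuously differentiable, with $q_F>0$. Every result also assumes

$$\kappa\ge0,\qquad \sigma/q\ \text{ is nonincreasing}. \tag{5}$$

Gan's calibration satisfies these assumptions. It has $\varepsilon=\alpha=\eta=\psi=1/2$, $q=10^{F/2}$, constant $\sigma$, $G=(\log2)/6$ and $r=0.0025$ per month, and reference shares $(0.50,0.05,0.45)$. Its numerical work sets $\bar x=x_0$. It also imposes $x\ge0.02$, $s\le0.70$, and $i\ge0.01$, which are dropped here.

Danger is *persistent* if $h/\sigma$ is nondecreasing and either $\xi\ge1$ or $h\equiv0$. This places no restriction on $k$. Gan's continuing-danger case, $\xi=1$, is persistent. The baseline, $\xi=0$, is not.

## 3 Why the problem is convex in dates

A plan's *schedule* $X$ is its capability path and completion date. The schedule fixes the research share and leaves open the division between safety and customers. For a price $\nu>0$ on services, let

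$$V_\nu(X)=\min\{H+\nu C:\ \text{the plan has schedule }X\}.$$

Given schedules $X_0$ and $X_1$ and a weight $\beta\in(0,1)$, the *average schedule* $X_\beta$ enters and leaves each level at the weighted average of their dates, with weight $\beta$ on $X_1$. It respects the research cap, and it meets any deadline that both schedules meet (Lemma A.1). The argument for convexity has four steps.

*Step 1: price knowledge.* With the schedule fixed, choosing safety is a convex problem. The shadow value of knowledge is the hazard that remains,

$$A(t)=\int_t^T\lambda\,dv+\Phi e^{-S(T)}. \tag{6}$$

*Step 2: compare each month with a pause.* The value of a month's learning and services equals their value in a pause, less the opportunity cost of the compute in research. With power technologies, that cost is jointly convex in the dates and $\log A$.

*Step 3: use front-loading.* A pause at a higher level would serve customers better, since quality is higher and less hazard remains. No pause serves them better than the finished frontier. After an integration by parts, these two facts give the pause term the required curvature.

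*Step 4: absorb state risk.* State risk is a product of time and protection, so it is not convex. Completing a square leaves a remainder with the sign of $aA-\theta$, where $a$ is the learning rate in a pause. This is the hazard that a month's learning removes, less the exposure that the month adds. Persistence makes it nonnegative on every schedule.

**Theorem 1 (Convexity in dates).** *Suppose danger is persistent. For all schedules $X_0,X_1$, all $\nu>0$, and all $\beta\in(0,1)$,*

$$V_\nu(X_\beta)\le(1-\beta)V_\nu(X_0)+\beta V_\nu(X_1).$$

*The inequality is strict if $\kappa>0$ and the schedules first reach some level at different dates.*

Appendix A.3 gives the proof. The theorem holds at every price, so it carries over to the budget problem.

**Corollary 1 (One optimum and a supporting price).** *Suppose danger is persistent.*

*(a) For any two plans, some plan with the average schedule has hazard and cost no greater than their weighted averages. In particular, $H^*$ is convex.*

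*(b) If the budget binds, there is a $\nu>0$ such that every solution of (P) minimizes $H+\nu C$ among plans that meet the deadline.*

*(c) If $\kappa>0$, that minimizer is unique, up to a final wait at shares $(0,s_0,1-s_0)$ that changes neither $H$ nor $C$.*

Persistence at completion cannot be relaxed. If finishing removes some danger, the months saved by hurrying matter more the earlier the lab finishes, because less protection has accumulated. Spending on speed can then have increasing returns.

**Proposition 1 (A drop in danger can break convexity).** *Fix any $\xi<1$ and any research and service technology of Section 2. Let $k\equiv0$, and let $h$ be a positive constant. For a large enough constant $\sigma$, and then $\psi$ close enough to one, $H^*$ is not convex. At some budget, no solution of (P) minimizes $H+\nu C$ within the deadline for any $\nu>0$.*

## 4 When first-order conditions are enough

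A plan is an *extremal* at price $\nu>0$ if there is a continuous function $W$, the net value of a capability gain, with two properties.

First, at each date the shares maximize

$$W\dot F+A\dot S+\nu b \tag{7}$$

subject to (1). Write $E(t)$ for the maximum. The maximizer is unique, so the shares are continuous.

Second, the Hamiltonian $U=E-\theta-\nu M$ satisfies

$$U(t)=-\int_t^T\big[\gamma W\dot F+\kappa\nu(b-M)\big]\,dv. \tag{8}$$

By the maximum principle, a minimizer of $H+\nu C$ with a slack deadline is an extremal (Lemma A.2). So is any solution of (P) with a slack deadline and positive multipliers on hazard and the budget.

Let $\hat E(t)$ be the maximum of (7) when $x=0$. The *research surplus* $E-\hat E$ is what the month gains over a pause.

**Theorem 2 (Sufficiency).** *An extremal at price $\nu$ minimizes $H+\nu C$ over all plans if either*

*(a) danger is persistent, or*

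*(b) $E(t)-\hat E(t)\ge\theta(t)$ at every date.*

*If it also meets the deadline, it solves (P) with $B$ equal to its own cost.*

Appendix A.4 gives the proof. Part (b) needs no monotonicity of hazard. It is checked along one path, yet it rules out every competing plan. At completion it can hold only if $\Phi=0$, so it is a test for the case in which danger ends.

**Proposition 2 (The test at high service prices).** *Let $\xi=0$ and $h>0$. There is a $\bar\nu$ such that every extremal with $\nu\ge\bar\nu$ that meets the deadline satisfies condition (b).*

## 5 Who pays along the optimal path

Saying who pays requires a benchmark. Gan uses the reference shares. This section uses the shares that customers would choose, so that any departure from them can be traced to its cause.

*Step 1: the customers' plan.* Suppose there is no danger and $\kappa=\gamma$. Safety stays at its floor, and for a plan without pauses (4) becomes

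$$C+C_0=\int_0^1\frac{q(1)(1-s_0)^\eta-q(F)i^\eta}{\phi(F)(1-s_0-i)^\varepsilon}\,dF.$$

Ignoring the cap and the deadline, the integrand is least at the share $i^\circ(F)$ that solves

$$q(F)g(i^\circ)=q(1)(1-s_0)^\eta,\qquad g(i)=i^\eta+\frac\eta\varepsilon\,i^{\eta-1}(1-s_0-i). \tag{9}$$

The function $g$ is strictly decreasing on $(0,1-s_0]$. Use (9) to define $i^\circ$ for all parameter values, and put $x^\circ=1-s_0-i^\circ$. In Gan's calibration, $\gamma$ exceeds $\kappa$ only by the discount rate.

*Step 2: the value of a month.* On an extremal, the contributions of research and safety to $E$ can be expressed through the shadow price of compute and their elasticities. For research the elasticity is $\varepsilon$. For safety, the relevant quantity is the elasticity of learning in compute above the floor,

$$\varepsilon_S(s)=\frac{(s-s_0)y'(s)}{y(s)}<\alpha.$$

*Step 3: compare with the cost of a month.* By definition $E=\nu M+\theta+U$. Equating the two expressions for $E$ determines the customer share.

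**Theorem 3 (Who pays).** *Consider any extremal.*

*(a) At every date with $x<\bar x$,*

$$\nu e^{\kappa t}q(F)\big[g(i)-g(i^\circ)\big]=\theta+U-\Big(1-\frac{\varepsilon_S(s)}\varepsilon\Big)A\dot S. \tag{10}$$

*(b) Suppose $h\equiv0$ and $G=r=0$. Wherever $x<\bar x$ and $A>0$, the difference $i-i^\circ$ has the sign of $\varepsilon-\varepsilon_S(s)$. If $\alpha\le\varepsilon$, then $x^\circ-x>s-s_0$ at those dates.*

*(c) Suppose $\sigma$ is constant and $\alpha,\eta\le\varepsilon$. For any hazard functions and any $\xi$, at every date,*

$$\frac{g(i)}{g(i^\circ)}\le\exp\Big(\frac{\varepsilon\kappa}\alpha\int_t^Ts\,dv\Big)+\frac{\theta(t)}{\nu M(t)}. \tag{11}$$

Appendix A.5 gives the proof. A positive right side in (10) means that customers pay. Its first term is current exposure, which makes speed worth buying with their compute. Its second term comes from growth and discounting and vanishes without them. Its third term compares the two elasticities. When safety gains less from extra compute than research does, protection is better bought with time, and some of the compute released by slowing goes to customers.

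With Gan's parameters and step risk only, $g(i)=0.95/\sqrt i$, and (11) gives a floor on the customer share:

$$i\ge i^\circ(F)\exp\Big(-0.111\int_t^Ts\,dv\Big),\qquad i^\circ(F)=0.95\cdot10^{F-1}. \tag{12}$$

Neither the hazard profile, safety productivity, nor the budget appears in it. For example, suppose safety averages 20 percent over an 18-month takeoff period. Customers then start with at least 6.3 percent of compute, against their own choice of 9.5 percent.

The benchmark also helps explain why customer funding looks cheap in Gan's comparison. Customers would put 85.5 percent of compute into research at the start, so the reference gives them much more early inference than they would choose. Their preferred research share falls below 50 percent only at $F\approx0.675$. Gan's best twelve-segment rule under full redeployment trims research from $F=0.7$ on.

**Corollary 2 (The end of the takeoff period).**

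*(a) If $h(1)=0$ or $\xi\ge1$, the research share of any extremal tends to zero at completion.*

*(b) If danger is persistent and the budget binds, no plan that keeps $x=x_0$ throughout solves (P).*

*(c) If $\xi=0$ and $\varepsilon=\eta=1/2$, an extremal ends with $x\ge x_0$ exactly when*

$$\theta(T)\ge\nu M(T)\Big[\sqrt{(1-s_0)/i_0}-1\Big].$$

Near the endpoint, a lab that slows can give customers almost all the freed compute at almost the finished quality. Waiting then costs them almost nothing. Constant shares exclude this option. With a slack deadline, the only reason to finish at positive speed is that finishing removes danger. At Gan's reference shares and with $\xi=0$, a full-speed finish requires that danger to be worth at least 45 percent of the finished frontier's service flow.

## 6 Implications and limits

Persistence matters for the choice of instrument. Suppose a lab maximizes customer services within the deadline and pays $1/\nu$ per unit of assessed hazard. Under Corollary 1 with $\kappa>0$, it chooses the regulator's plan, and nobody needs to classify its workloads. If finishing reduces danger, Proposition 1 shows that some optimal plans cannot be induced by any such charge.

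Dates are also a useful object of compromise. The average schedule does not depend on anyone's view of the hazard. Consider parties who disagree about $h$, $k$, $\sigma$, and $\nu$, but who all accept Section 2.3 and persistence. Evaluating schedules by their own $V_\nu$, they all weakly prefer the average of two proposals to a lottery between them.

The results have four main limits. First, they assume full redeployment, learning that depends on the safety share, and no spillover from safety to capability. Second, Theorem 1 allows a binding deadline, but Theorems 2 and 3 concern extremals, whose definition has no deadline multiplier. Third, I have not evaluated the test of Theorem 2(b) at Gan's baseline budget, and neither part of that theorem covers $0<\xi<1$ with $h(1)>0$. Fourth, Corollary 2(b) does not say how much customer-only funding loses.

## 7 Conclusion

Under persistent danger and the assumptions of Section 2.3, the allocation of frontier compute is a convex problem in milestone dates. Local reasoning then gives the global answer, and that answer never relies on customers alone at a binding budget. When finishing makes the world safer, convexity can fail and a candidate plan needs a separate check. Whether danger ends with the takeoff period matters little for Gan's constant-share threshold, but it changes the structure of the full problem.

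## Appendix A: Proofs

### A.1 Schedules, existence, and necessary conditions

In this appendix, a prime on a function of $\omega$ denotes $d/d\omega$. Subscripts $F,t,\tau,A,c,i$ denote partial derivatives.

**Lemma A.1.** *Let $\bar\omega$ be the sum of the completion dates of $X_0$ and $X_1$. There are nondecreasing Lipschitz functions $F,t^0,t^1$ on $[0,\bar\omega]$, with $t^0+t^1=\omega$, such that $(t^0,F)$ traces $X_0$ and $(t^1,F)$ traces $X_1$. Put*

$$t=(1-\beta)t^0+\beta t^1,\qquad \tau=t',\qquad f=F'/\phi(F).$$

*Then $\tau\ge\min\{\beta,1-\beta\}$, and $(t,F)$ traces $X_\beta$ with research share*

$$x=e^{-Gt}(f/\tau)^{1/\varepsilon}\le\bar x. \tag{A.1}$$

*If $X_0$ and $X_1$ meet the deadline, so does $X_\beta$.*

*Proof.* Each schedule occupies a given level during a closed interval of dates, possibly a single date. As the level rises, the sums of the two intervals are disjoint and cover $[0,\bar\omega]$. For $\omega$ in such a sum, let $F(\omega)$ be that level. Choose $t^0$ and $t^1$ at the same relative position in their intervals, with sum $\omega$. Both are nondecreasing, so both are 1-Lipschitz. The function $F$ is Lipschitz because the pace is bounded.

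Write $\tau^0,\tau^1$ for their derivatives, so that $\tau^0+\tau^1=1$. By (2), almost everywhere,

$$f=(x^0)^\varepsilon e^{\gamma t^0}\tau^0=(x^1)^\varepsilon e^{\gamma t^1}\tau^1, \tag{A.2}$$

where $x^0,x^1$ are the two research shares. The weighted geometric mean of these expressions is at most $\bar x^\varepsilon e^{\gamma t}\tau$, which gives (A.1). The deadline is linear in $t$ at each level. ∎

**Lemma A.2.** *(a) Allow idle compute. The attainable triples $(H,C,T)$ form a compact set, both within the deadline and for a fixed schedule. So the minima defining $H^*$ and $V_\nu$ are attained. (b) A minimizer of $H+\nu C$ with a slack deadline is an extremal.*

*Proof.* (a) With $x+s+i\le1$, the vector $(x^\varepsilon,y(s),i^\eta)$ ranges over a compact convex set. The rates of change of capability, knowledge, hazard, and cost are affine in it, and dates and states are bounded. By Filippov's theorem, the trajectories of such a system form a compact set under uniform convergence (Cesari, 1983). The constraints are closed. Giving idle compute to customers lowers $C$ and leaves $H$ and $T$ unchanged.

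(b) For a free-time problem with continuously differentiable data, the maximum principle supplies multipliers, not all zero, for which the controls maximize the Hamiltonian. The maximized Hamiltonian is absolutely continuous, has derivative equal to its partial derivative in time, and vanishes at $T$ (Cesari, 1983).

Suppose the multiplier on the objective were zero. The knowledge costate would vanish, and the capability costate $p_F$ would never vanish. A zero Hamiltonian at $T$ would force $p_F<0$, hence $x\equiv0$, which is impossible. So normalize that multiplier to one. The knowledge costate is then $A$. With $W=p_F-ke^{-S}$, the Hamiltonian is $U$, and (7) and (8) follow. ∎

### A.2 The value of a pause and the cost of research

The proof of Theorem 1 smooths the safety floor. For an integer $j\ge1$, define $y_j$ on $[s_0,\infty)$ by

$$y_j(s_0)=1,\qquad y_j'(s)=y'\big((s^j-s_0^j)^{1/j}\big).$$

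It is smooth above $s_0$, with negative second derivative and infinite slope at $s_0$. The slopes $y_j'$ decrease to $y'$, and $y_1'$ is integrable on $[s_0,1]$. So $y_j\to y$ uniformly there. The rest of this subsection applies to $y$ and to each $y_j$.

For $A\ge0$ and $c>s_0$, define

$$N(F,t,A,c)=\max_{s\ge s_0,\ i\ge0,\ s+i=c}\big\{A\sigma(F)y(s)+\nu b(t,F,i)\big\}-\nu M(t).$$

The maximizer is unique and has $i>0$. So $N$ is continuously differentiable, and $p=N_c=\nu b_i$ is the shadow price of compute.

Let $\Pi=N(F,t,A,1)$ be the net value of a pause, with shares $\hat s,\hat\imath$ and service flow $\hat b$. With $x$ given by (A.1), put

$$\Gamma=\tau N(F,t,A,1-x),\qquad R=\tau\Pi-\Gamma.$$

**Lemma A.3.** *(a) The share $\hat s$ is nondecreasing in $A$ and nonincreasing in $t$ and $F$. Moreover,*

$$\Pi_A=\sigma y(\hat s)\ge\sigma,\qquad \Pi_t=\kappa\nu(\hat b-M)\le0.$$

*So $\Pi_A$ is nonincreasing in $t$, and $\Pi_t$ is nondecreasing in $F$.*

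*(b) $\Pi$ and $\Gamma$ are convex in $A$, and $R_A\ge0$.*

*(c) For fixed $F$ and $f$, $R$ is convex in $(t,\log\tau,\log A)$ and in $(t,\tau,\log A)$. At $A=0$ it is convex in $(t,\log\tau)$.*

*Proof.* (a) The share $\hat s$ is a nondecreasing function of $A\sigma/(\nu qe^{\kappa t})$. Apply (5) and the envelope theorem. The sign of $\Pi_t$ follows from $\hat\imath\le1-s_0$.

(b) Both functions are maxima of functions affine in $A$. Also $R_A=\tau\sigma[y(\hat s)-y(s)]$, and the optimal $s$ is nondecreasing in $c$.

(c) If $f=0$, then $R=0$. Otherwise

$$R=\int_0^1\tau x\;p(F,t,A,1-vx)\,dv. \tag{A.3}$$

At a price $P$, customers demand $(\eta\nu qe^{\kappa t}/P)^{1/(1-\eta)}$. Safety demands $\max\{s_0,\tilde s\}$ under $y$, and $(s_0^j+\tilde s^j)^{1/j}$ under $y_j$, where $\tilde s$ is a constant multiple of $(A\sigma/P)^{1/(1-\alpha)}$. Each demand is convex in $(t,\log A,\log P)$.

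Now $P\ge p(F,t,A,1-vx)$ exactly when $vx$ plus the two demands is at most one. That inequality defines a convex set in $(\log x,t,\log A,\log P)$. So $\log p$ is convex in $(\log x,t,\log A)$, and it is nondecreasing in $x$.

By (A.1), $\log x$ and $\log(\tau x)$ are affine in $(t,\log\tau)$. Both decrease in $\tau$, because $\varepsilon<1$. Hence the integrand of (A.3) is log-convex in $(t,\log\tau,\log A)$ and nonincreasing in $\tau$. This gives the first claim. The second follows because $\log\tau$ is concave in $\tau$. At $A=0$, safety demands $s_0$ and the same argument applies. ∎

### A.3 Convexity

*Proof of Theorem 1.* Use the parametrization of Lemma A.1. Put $d=t^1-t^0$ and $V(\beta)=V_\nu(X_\beta)$.

*Step 1: smoothing.* Replace $y$ by $y_j$ and $\Phi$ by $\Phi+1/j$. As $j\to\infty$, the resulting change in $H$ tends to zero uniformly over plans with $T\le\bar\omega$. So it suffices to prove, for the smoothed problem, that

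$$V(\beta)\le(1-\beta)V(0)+\beta V(1)-c_0\kappa\,\beta(1-\beta)\int d^2F'\,d\omega, \tag{A.4}$$

with $c_0>0$ independent of $j$. The integral is positive if the arrival dates differ at some level, because arrival dates are left-continuous in the level.

In the smoothed problem with $A>0$, the shares defining $N$ are interior. So $N+\nu M$ is a smooth function of $A\sigma$, $qe^{\kappa t}$, and $c$.

*Step 2: optimal safety for a schedule.* Fix $\beta\in(0,1)$, and let $\rho=(h\tau+kF')e^{-S}$. Consider

$$S'=\Gamma_A,\qquad A'=-\rho,\qquad S(0)=0,\qquad A(\bar\omega)=\Phi e^{-S(\bar\omega)}. \tag{A.5}$$

Integrate backward from $S(\bar\omega)=\zeta$. The solution exists on the whole interval, because $S'$ is bounded and $A$ stays positive. Its derivatives in $\zeta$ satisfy

$$S_\zeta'=\Gamma_{AA}A_\zeta,\qquad A_\zeta'=\rho S_\zeta,$$

with $S_\zeta=1$ and $A_\zeta<0$ at $\bar\omega$. Since $\Gamma_{AA}$ and $\rho$ are nonnegative, $S_\zeta\ge1$ and $A_\zeta<0$ throughout. So exactly one $\zeta$ gives $S(0)=0$.

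The right sides in (A.5) are measurable in $\omega$ and smooth in $(\beta,S,A)$, with derivatives locally bounded uniformly in $\omega$. By the implicit function theorem, the solution is smooth in $\beta$.

This solution attains $V(\beta)$. For another plan with the same schedule, marked by tildes, convexity of $e^{-S}$ and integration by parts give

$$\tilde H-H\ge-\int A(\tilde S'-S')\,d\omega.$$

The right side is at least $\nu(C-\tilde C)$, because the shares behind (A.5) attain the maximum in $N$.

*Step 3: the second derivative.* Up to a constant,

$$V(\beta)=\int(\rho+AS'-\Gamma)\,d\omega+\Phi e^{-S(\bar\omega)}.$$

By (A.5), this expression is stationary in $A$, and in $S$ subject to $S(0)=0$. Write $u=\partial S/\partial\beta$ and $w=\partial A/\partial\beta$. The dates are linear in $\beta$, so

$$\frac{d^2V}{d\beta^2}=\int\big[\rho u^2-2\theta d'u+2wu'-D^2\Gamma\big]\,d\omega+A(\bar\omega)u(\bar\omega)^2. \tag{A.6}$$

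Here $D^2$ is the Hessian in $(t,\tau,A)$, evaluated as a quadratic form in the direction $(d,d',w)$. Since $\Gamma=\tau\Pi-R$,

$$D^2\Gamma=2d'(\Pi_td+\Pi_Aw)+\tau\big(\Pi_{tt}d^2+2\Pi_{tA}dw+\Pi_{AA}w^2\big)-D^2R.$$

At each $\omega$, regard the integrand of (A.6) as a function of the number $w$. It is concave, because $\Gamma_{AA}\ge0$. Differentiating $S'=\Gamma_A$ in $\beta$ shows that its slope vanishes at the true $w$. So substituting any other value for $w$ gives a lower bound.

Put

$$a=\Pi_A,\qquad n=\theta/a,\qquad \chi=-\Pi_{tA}\ge0,$$

and substitute $w=-nu$. The terms $-2\theta d'u$ and $-2\Pi_Ad'w$ cancel. The functions $n$ and $\Pi_t$ are Lipschitz in $\omega$, and $u(0)=d(0)=0$. Integrating $-2nuu'$ and $-2\Pi_t\,d\,d'$ by parts gives

$$\frac{d^2V}{d\beta^2}\ge\int Q\,d\omega+\big[(A-n)u^2-\Pi_td^2\big]_{\omega=\bar\omega}, \tag{A.7}$$

where

$$Q=(\rho+n')u^2+(\Pi_t)'d^2-\tau\big(\Pi_{tt}d^2+2\chi n\,d\,u+\Pi_{AA}n^2u^2\big)+D^2R.$$

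*Step 4: a pause removes at least as much hazard as it adds.* The ratio $h/a=(h/\sigma)/y(\hat s)$ is nondecreasing in $F$ at fixed $(t,A)$, by persistence and Lemma A.3(a). Differentiate $n=he^{-S}/a$, using $A'=-\rho$:

$$n'\ge-nS'+\frac na\big(\chi\tau+\Pi_{AA}\rho\big).$$

Now $S'=\tau a-R_A$ and $\rho\ge\theta\tau=an\tau$. Hence

$$\rho+n'\ge nR_A+\frac{\chi\tau n}a+\tau\Pi_{AA}n^2\ge0. \tag{A.8}$$

So $A-n$ is nonincreasing. At $\bar\omega$ it equals $e^{-S}[\Phi-h(1)/a]$, which is nonnegative because $a\ge\sigma(1)$ and $\Phi\ge h(1)/\sigma(1)$. Therefore

$$A\ge n\quad\text{throughout}. \tag{A.9}$$

*Step 5: completing the square.* Again using $\rho\ge an\tau$,

$$(\Pi_t)'=\Pi_{tF}F'+\Pi_{tt}\tau+\chi\rho\ge\Pi_{tF}F'+\Pi_{tt}\tau+\chi an\tau. \tag{A.10}$$

By Lemma A.3(c), $R$ is convex along the curve $v\mapsto(t+vd,\ \tau+vd',\ Ae^{vw/A})$. Its second derivative at $v=0$ is $D^2R+R_Aw^2/A$. With $w=-nu$, this gives

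$$D^2R\ge-R_An^2u^2/A. \tag{A.11}$$

Insert (A.8), (A.10), and (A.11) into $Q$. The terms in $\Pi_{tt}$ and $\Pi_{AA}$ cancel, leaving

$$Q\ge\Pi_{tF}F'd^2+\frac{\chi\tau n}a(u-ad)^2+nR_A\Big(1-\frac nA\Big)u^2.$$

The last two terms are nonnegative by (A.9) and Lemma A.3. So is the boundary term in (A.7). Since $\hat\imath$ is nondecreasing in $F$, we have $\Pi_{tF}\ge\kappa\nu q_F\hat\imath^\eta$. Thus

$$\frac{d^2V}{d\beta^2}\ge\kappa\nu\int q_F\,\hat\imath^\eta d^2F'\,d\omega. \tag{A.12}$$

The share $\hat\imath$ is bounded away from zero uniformly in $j$ and $\beta$. Indeed, it solves $\nu b_i=A\sigma y_j'(1-\hat\imath)$, where $y_j'\le y_1'$ and $A$ is bounded uniformly in $j$ and $\beta$.

*Step 6: the endpoints.* Take any plan with schedule $X_0$, and write its safety share as $s^0(\omega)$. On $X_\beta$, use the safety share $\min\{s^0,1-x\}$. As $\beta\to0$, we have $\tau\to\tau^0$, and $x\to x^0$ wherever $\tau^0>0$. By dominated convergence, hazard and cost converge to those of the original plan. So $\limsup_{\beta\to0}V(\beta)\le V(0)$, and the same holds at one. This argument needs neither smoothing nor persistence. Together with (A.12), it gives (A.4). ∎

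*Proof of Corollary 1.* (a) For a fixed schedule, $H$ is convex and $C$ is strictly convex in the function $s$. So the pairs $(H,C)$ attainable with $X_\beta$, together with all larger pairs, form a convex set. It is closed by Lemma A.2 and bounded below. It is therefore the intersection of the half-planes $H+\nu C\ge V_\nu(X_\beta)$ over $\nu>0$. By Theorem 1, the weighted average of the two plans' outcomes lies in each half-plane.

(b) At a binding budget, the convex nonincreasing function $H^*$ has a subgradient $-\nu<0$. Every plan within the deadline then satisfies $H+\nu C\ge H^*(B)+\nu B$. A solution of (P) satisfies the reverse inequality.

(c) By strictness in Theorem 1, two minimizers have the same arrival dates. Suppose one completes earlier. Extend it to the later completion date by waiting at shares $(0,s_0,1-s_0)$. This leaves its cost unchanged and, by persistence, does not raise its hazard. So the extended plan is also a minimizer, with the same hazard. The two plans now share a schedule, and strict convexity in $s$ makes their shares equal almost everywhere. ∎

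*Proof of Proposition 1.* Let $T(B)$ be the earliest completion date affordable within the deadline. It is attained by Lemma A.2, and it does not depend on $\sigma$ or $\psi$.

Let $B_3$ be the cost of the plan with $x\equiv\bar x$ and $s\equiv s_0$. This plan has a slack deadline. If it minimized $C$, it would be an extremal of the problem without hazard, contradicting Corollary 2(a), whose proof is independent. So some plan within the deadline has cost $B_1<B_3$. Put $B_2=(B_1+B_3)/2$. Only plans with $x\equiv\bar x$ finish at $T(B_3)$, and they cost at least $B_3$. Hence $T(B_2)>T(B_3)$.

In the limit $\psi=1$, knowledge is $\sigma t$, and

$$H^*(B)=\frac h\sigma\Big[1-(1-\xi)e^{-\sigma T(B)}\Big].$$

If $\sigma[T(B_2)-T(B_3)]>\log2$, then

$$H^*(B_2)>\tfrac12\big[H^*(B_1)+H^*(B_3)\big].$$

Hazard is continuous in $\psi$ uniformly over plans within the deadline, so the inequality persists for $\psi$ near one.

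Suppose a solution at $B_2$ minimized $H+\nu C$. It would have $i>0$, so more safety would be possible and would lower hazard. It must therefore spend the whole budget. Then $H^*(B)\ge H^*(B_2)-\nu(B-B_2)$ for every $B$, contradicting the displayed inequality. ∎

### A.4 Sufficiency

On an extremal, write $p=\nu b_i$ and $m=W\dot F-px/\varepsilon$. Maximization of (7) gives

$$m\ge0,\qquad m=0\ \text{ if }x<\bar x,\qquad A\sigma y'(s)\le p,\qquad A\sigma y'(s)=p\ \text{ if }s>s_0. \tag{A.13}$$

Put $Y=E-\hat E-\theta=U-\Pi$. Condition (b) of Theorem 2 says that $Y\ge0$.

**Lemma A.4.** *Let an extremal have schedule $X_0$ and outcomes $(H^0,C^0)$. Let $X_1$ be any schedule and $\beta\in(0,1)$. Put $\ell=\log(\tau/\tau^0)$ where $\tau^0>0$, and $\ell=0$ elsewhere. Every plan with schedule $X_\beta$ satisfies*

$$H+\nu C-(H^0+\nu C^0)\ge\int Y\,\big(\tau-\tau^0-\tau^0\ell\big)\,d\omega, \tag{A.14}$$

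*where $Y$ is evaluated along the extremal.*

*Proof.* Throughout, $A,\theta,U,Y,m$ belong to the extremal. Put $\delta=t-t^0$. The product $\tau^0\ell$ is bounded, because $(1-\beta)\tau^0\le\tau\le1$.

Apply $e^v\ge1+v$ to each part of hazard, and integrate by parts:

$$H-H^0\ge\int\big[\theta\tau^0\ell-A(S-S^0)'\big]\,d\omega.$$

By the definition of $N$,

$$\nu\tau(M-b)-AS'\ge R-\tau\Pi,$$

with equality on the extremal. So the left side of (A.14) is at least

$$\int\big[\theta\tau^0\ell+R-R^0\big]\,d\omega-\big[I(1)-I(0)\big], \tag{A.15}$$

where

$$I(v)=\int(\tau^0+v\delta')\,\Pi(F,t^0+v\delta,A)\,d\omega.$$

Differentiating and integrating by parts gives

$$\frac{dI}{dv}=\big[\Pi\delta\big]_{\omega=\bar\omega}-\int\big(\Pi_FF'+\Pi_AA'\big)\delta\,d\omega.$$

By Lemma A.3(a), $\Pi$ and $\Pi_A$ are nonincreasing in $t$. Also $\Pi$ has increasing differences in $(F,t)$, so $\Pi_F$ is nondecreasing in $t$. Since $F'\ge0\ge A'$, the function $I$ is concave. Evaluating its slope at zero,

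$$I(1)-I(0)\le\int\big(\Pi\delta'+\tau^0\Pi_t\delta\big)\,d\omega. \tag{A.16}$$

Where $\tau^0>0$, direct differentiation using (A.1) and (8) gives, at the extremal,

$$R_\tau=m-Y-\theta,\qquad R_t=\tau^0\big(\Pi_t-\dot U+\gamma m\big).$$

Convexity of $R$ in $(t,\log\tau)$ then yields

$$R-R^0\ge\tau^0\big[-(Y+\theta)\ell+(\Pi_t-\dot U)\delta+m(\ell+\gamma\delta)\big]. \tag{A.17}$$

If $m>0$, then $x^0=\bar x$, and $\ell+\gamma\delta=\varepsilon\log(\bar x/x)\ge0$. So the last term may be dropped. Where $\tau^0=0$, we have $f=0$, and both sides of (A.17) vanish.

By (A.16) and (A.17), expression (A.15) is at least

$$\int\big[-Y\tau^0\ell-U'\delta-\Pi\delta'\big]\,d\omega.$$

Integrate $U'\delta$ by parts, using $\delta(0)=0$ and $U(\bar\omega)=0$. Since $U-\Pi=Y$, the result is (A.14). ∎

*Proof of Theorem 2.* (b) The bracket in (A.14) is nonnegative. So $V_\nu(X_\beta)\ge H^0+\nu C^0$ for every $\beta\in(0,1)$. Letting $\beta\to1$ and using Step 6 of the proof of Theorem 1 gives $V_\nu(X_1)\ge H^0+\nu C^0$.

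(a) First let $X_1$ have a research share bounded away from zero. By (A.2), $\tau^0=0$ would force $\tau^1=0$, so $\tau^0>0$ almost everywhere. The bracket in (A.14), divided by $\beta$, is bounded for $\beta\le1/2$ and tends to zero pointwise as $\beta\to0$. By dominated convergence and Theorem 1,

$$H^0+\nu C^0-o(\beta)\le V_\nu(X_\beta)\le(1-\beta)(H^0+\nu C^0)+\beta V_\nu(X_1).$$

Hence $V_\nu(X_1)\ge H^0+\nu C^0$.

Now take any competing plan. Let $\tilde x\le\bar x$ be the constant research share that reaches the endpoint at its completion date. Replace $x^\varepsilon$ by $(1-v)x^\varepsilon+v\tilde x^\varepsilon$, and reduce safety only where (1) requires it. The new plan has a research share bounded away from zero. Its hazard and cost converge to the original ones as $v\to0$, which proves (a).

In either case, a plan that costs no more than the extremal cannot have less hazard. This proves the last statement. ∎

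*Proof of Proposition 2.* Let $K$ and $c$ denote positive constants, which may change between uses but depend on neither $\nu$ nor the extremal. Within the deadline, $A,\theta\le K$ and $p\ge c\nu$. For large $\nu$, therefore, $s=\hat s=s_0$. It follows that $p\le K\nu$ and $\Pi_F\ge c\nu-K$.

The research surplus equals $W\dot F$ less an opportunity cost between zero and $px$. So by (A.13) it is at least $(1/\varepsilon-1)px$, and it is at most $px/\varepsilon$ when $x<\bar x$.

Consider a date with $-\theta/2\le Y\le0$. The surplus lies between $\theta/2$ and $\theta$. Hence $x\le K/\nu<\bar x$, and both $\theta$ and $W\dot F$ are at most $K\nu x$. Since $b\le\hat b$,

$$\dot Y=\gamma W\dot F+\kappa\nu(b-\hat b)-\Pi_F\dot F+\Pi_A\lambda\le K\nu x-(c\nu-K)\dot F.$$

Because $\dot F\ge cx^\varepsilon$ and $x\le K/\nu$, the right side is nonpositive for large $\nu$.

With $\xi=0$, we have $Y(T)=0$. Suppose $Y$ is negative at some date, and let $t_1$ be the first later date with $Y=0$. Since $\theta(t_1)>0$, the inequalities $-\theta/2\le Y<0$ hold just before $t_1$. There $\dot Y\le0$, so $Y$ cannot rise to zero. This contradiction proves that $Y\ge0$. ∎

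### A.5 Who pays

*Proof of Theorem 3.* (a) When $x<\bar x$, (A.13) gives

$$W\dot F=px/\varepsilon,\qquad p(s-s_0)=\varepsilon_S(s)A\dot S.$$

Substitute $x=(1-s_0-i)-(s-s_0)$ into (7):

$$E=\nu e^{\kappa t}q\,g(i)+\big(1-\varepsilon_S/\varepsilon\big)A\dot S.$$

Also $E=\nu M+\theta+U$, and $M=e^{\kappa t}q\,g(i^\circ)$ by (9). This proves (10).

(b) Here $\theta=0$, and $U=0$ by (8). The claims follow from (10), because $g$ is strictly decreasing and $\varepsilon_S<\alpha$.

(c) Put $Z=E-\psi\sigma A$, so that

$$Z=W\dot F+A\sigma(y-\psi)+\nu b.$$

Since $y-\psi=sy'/\alpha$ and $\nu b=pi/\eta$, (A.13) gives

$$\frac{p(s-s_0)}\alpha\le A\sigma(y-\psi)\le\frac{ps}\alpha,\qquad W\dot F+\nu b\ge\frac{p(1-s)}\varepsilon.$$

With $\alpha\le\varepsilon$ and $W\dot F\ge px/\varepsilon$, these imply

$$Z\ge\nu e^{\kappa t}q\,g(i),\qquad z:=\frac{A\sigma(y-\psi)}Z\le\min\Big\{1,\frac{\varepsilon s}\alpha\Big\}. \tag{A.18}$$

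Fix $t$. For $v\ge t$, put

$$J(v)=U(v)+\nu M(v)-\psi\sigma A(t).$$

Because $A$ is nonincreasing and $\theta\ge0$, we have $Z(v)\ge J(v)$. The assumption $\eta\le\varepsilon$ gives $\gamma\ge\kappa$. So (8) implies

$$\dot J=\gamma W\dot F+\kappa\nu b\ge\kappa(1-z)Z\ge\kappa(1-z)J.$$

Integrate this inequality, using $J(T)\le\nu M(T)$:

$$J(t)\le\nu M(T)\exp\Big(-\kappa\int_t^T(1-z)\,dv\Big)=\nu M(t)\exp\Big(\kappa\int_t^Tz\,dv\Big).$$

Finally, $Z(t)=J(t)+\theta(t)$. Apply (A.18) and divide by $\nu M(t)$. ∎

*Proof of Corollary 2.* (a) At completion, $E=\nu M+\theta$ and $A\sigma=\xi\theta$. The shares $(0,s_0,1-s_0)$ give (7) the value $\nu M+\xi\theta$, which is at least $E$ under either hypothesis. So they are its unique maximizer, and continuity gives the claim.

(b) A plan with $x\equiv x_0$ has a slack deadline. If it solved (P), Corollary 1(b) and Lemma A.2(b) would make it an extremal, contradicting (a).

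(c) At completion $A=0$, so $s=s_0$. Then $E\ge\nu e^{\kappa T}q(1)g(i)$, with equality if $x<\bar x$. Since $g(i)=(1-s_0)/\sqrt i$, this reads

$$1+\frac\theta{\nu M}\ge\sqrt{\frac{1-s_0}i}.$$

If $x\ge x_0$, then $i\le i_0$, and the stated condition follows. If $x<x_0$, then equality holds and $i>i_0$, so the condition fails. ∎
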